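# Tracking Without Damping for Most Initial States of Fully Actuated Mechanical Systems, with the Optimal Exponent for Periodic References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity based tracking controllers usually rely on damping to remove the tracking error. This paper asks what can be achieved when the closed loop is exactly Hamiltonian. Consider a fully actuated conservative system with $n$ degrees of freedom and a smooth non-stationary reference that is bounded with all its derivatives. One point mass in $\mathbb R^{m+1}$, $m\ge1$, coupled to the system by a bounded smooth potential, achieves tracking up to a time offset with error $O(t^{-\alpha})$ for every $\alpha<m/(2n-1)$. This holds for all but a prescribed fraction of initial states, with the system starting in a prescribed ball and the mass in a small ball. If the reference is periodic, or if one controller coordinate keeps time, the exponent is optimal among Hamiltonian controllers with $m+1$ degrees of freedom whose velocity and momentum are bounded at bounded energy. Gromov's non-squeezing theorem shows that every uniform error estimate for such controllers needs an exceptional set of positive measure.

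## 1 Introduction

Consider a fully actuated mechanical system, the *plant*,

$$M(q)\ddot q=-C(q,\dot q)\dot q-\frac{\partial U}{\partial q}(q)+\tau,\qquad q\in\mathbb R^n. \tag{1}$$

Mahony [1] proposed to track a non-stationary reference $q_{\rm r}$ by making it a free motion of a larger system. The path parameter $s$ of the reference becomes a mechanical coordinate, and a spring joins $q$ to $q_{\rm r}(s)$. A damper and an energy pump are then added, with the aim that $q(t)-q_{\rm r}(t-t_0)\to0$ for some time offset $t_0$.

Two questions arise about the limits of this approach.

1. Can the damper and the pump both be removed, leaving a closed Hamiltonian system?
2. The plant may settle at any offset. How much is this freedom worth?

Liouville's theorem rules out asymptotic stability of a Hamiltonian closed loop. However, only the plant has to converge, and the controller's coordinates may be unbounded, as $s$ already is. Volume removed from the plant can be stored in their spread.

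The first contribution of this paper is to bound the resulting rate. A controller with $m$ coordinates besides $s$, moving at bounded speed, has access to a volume of order $t^m$. An $\varepsilon$-tube about the reference has cross-section of order $\varepsilon^{2n-1}$. This leads to the limit $t^{-m/(2n-1)}$ on sets of initial states of positive measure, when the reference is periodic or $s(t)-t$ is bounded (Theorem 4.1).

The second and main contribution is to attain this exponent with a point mass and a potential (Theorem 7.1). A single mass moving in a plane is enough for asymptotic tracking, whatever the value of $n$. No velocity is measured and no energy is dissipated or supplied. If the plant must instead synchronise with a time-keeping path parameter, the optimal exponent is $m/(2n)$. The free offset is therefore worth exactly one dimension.

The construction assumes an exact model, a smooth reference with bounded derivatives, and a controller started in a small ball. It excludes an arbitrarily small fraction of initial states, which is unavoidable for a uniform estimate (Theorem 4.2). It is an existence result, and no robustness to disturbances is claimed.

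## 2 Literature Review

Energy shaping with damping injection goes back to Takegaki and Arimoto [2]. Controllers that are themselves damped Euler–Lagrange systems are treated in [3], and tracking for port Hamiltonian systems in [4]. Orbital stabilisation by pumping and damping is developed in [5] and recently in [6]. Passive velocity field control [7] is lossless, but it uses velocity dependent forces that are not Hamiltonian and can contract volume. The constraint force of [1] is also outside the class studied here.

The closest work on replacing dampers is that of Sandberg, Delvenne and Doyle [8]. They approximate dissipative linear systems by lossless linear ones on finite time intervals, with an order that grows with the interval. They also give nonlinear lossless approximations, which are not required to be Hamiltonian. Friction for all time is classically obtained from infinitely many oscillators [9]. I know of no earlier construction of asymptotic tracking by a fixed finite number of undamped masses, nor of a sharp rate.

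The volume bound is related to information-theoretic limits on control [10] and to the finite-time third law of Masanes and Oppenheim [11]. Gromov's theorem [12] was applied to uncertainty in Hamiltonian systems by Hsiao and Scheeres [13]. That Hamiltonian maps become flexible once a small measure is discarded goes back to Katok [14].

The construction borrows several ideas. It implements a zooming quantiser [15] as a Maxwell demon that never erases its memory [16, 17]. The memory is the position of a particle in a potential, as in Moore [18]. Its clock uses Airy's principle that impulses at the centre of a swing do not change the period [19]. The cancellation of Taylor coefficients in Lemma 5.1 is in the spirit of Klingenberg and Takens [20].

## 3 Problem formulation

Write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Assume that $M$ is smooth, bounded and uniformly positive definite, and that $U$ is smooth and bounded below. The plant has state $X=(q,p)$, with $p=M(q)\dot q$, and Hamiltonian

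$$H=\tfrac12p^\top M(q)^{-1}p+U(q).$$

The reference $q_{\rm r}:\mathbb R\to\mathbb R^n$ is smooth and bounded, each of its derivatives is bounded, and $|\dot q_{\rm r}|\ge\beta>0$. Its state is $X_{\rm r}(t)$. These assumptions hold throughout.

A *conservative controller* has coordinates $\zeta=(s,z)\in\mathbb R\times\mathbb R^m$, momentum $P$, and a smooth Hamiltonian $H_{\rm c}(q,\zeta,P)$ such that

- $H_{\rm c}$ is bounded below;
- $P$ and $\partial H_{\rm c}/\partial P$ are bounded on each sublevel set of $H_{\rm c}$.

The closed loop is the Hamiltonian system of $H+H_{\rm c}$, so $\tau=-\partial H_{\rm c}/\partial q$. Conservation of energy makes its flow complete. With storage function $H+H_{\rm c}$, it is lossless with respect to external forces on the plant.

Any mechanical controller with bounded, uniformly positive inertia and a potential bounded below is conservative. The reference system of [1], joined to the plant by its spring alone, is an example with $m=0$.

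Define the tracking and synchronisation errors

$$\mathcal E_{t_0}(t)=|X(t)-X_{\rm r}(t-t_0)|,\qquad \mathcal E_{\rm syn}(t)=|X(t)-X_{\rm r}(s(t))|.$$

A solution *keeps time* if $s(t)-t$ is bounded for $t\ge0$. Measure means Lebesgue measure on the joint state space of plant and controller.

## 4 Limits on the Tracking Rate

This section bounds the performance of every conservative controller, first by volume and then by symplectic rigidity.

**Theorem 4.1.** *Consider a conservative controller with $m\ge0$. Each of the following holds only on a null set of initial states.*

1. *The solution keeps time and $\mathcal E_{t_0}=o(t^{-m/(2n-1)})$ for some $t_0$. If $q_{\rm r}$ is periodic, the condition of keeping time may be omitted.*
2. *$\mathcal E_{t_0}=o(t^{-(m+1)/(2n-1)})$ for some $t_0$.*
3. *The solution keeps time and $\mathcal E_{\rm syn}=o(t^{-m/(2n)})$.*

*Proof.* By taking countable unions, assume that the initial state, $|t_0|$ and, where relevant, $\sup|s(t)-t|$ are bounded by a fixed constant. The energy is then bounded, so $|P|\le C$ and $|\zeta|\le Ct$ for $t\ge1$. At time $t$ the controller lies in a set of volume $O(t^{m+1})$, or $O(t^m)$ if it keeps time.

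For $r\le1$, the $r$-neighbourhood of a curve of bounded length in $\mathbb R^{2n}$ has volume $O(r^{2n-1})$. For each $s$, the set $|X-X_{\rm r}(s)|\le r$ has volume $O(r^{2n})$. Let $\alpha$ be the exponent in question and let $0<\epsilon<1$. By Liouville's theorem, the initial states with error at most $\epsilon t^{-\alpha}$ at time $t$ have measure at most $C\epsilon^{2n-1}$. By Fatou's lemma, so do those for which this holds at all large integer times. Now let $\epsilon\to0$.

It remains to treat a periodic reference, with orbit $\Gamma$ and $\alpha=m/(2n-1)$. Suppose the claim fails. Since $\Gamma$ is null, Egorov's theorem gives a bounded set $A$ of positive measure on which $\operatorname{dist}(X(0),\Gamma)\ge r>0$ and $t^\alpha\operatorname{dist}(X(t),\Gamma)\to0$ uniformly.

Let $A_t$ be its image under the flow. For large $T$, every $A_{jT}$ with $j\ge1$ is disjoint from $A$, so these sets are pairwise disjoint. Those with $J<j\le2J$ have total volume $J\operatorname{vol}A$. They lie in a set of volume $o(J^{-m})\,O(J^{m+1})=o(J)$, a contradiction. ∎

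**Theorem 4.2.** *Consider a conservative controller, a constant $c>0$ and a positive function $\varepsilon(t)\to0$. The initial states for which some $|t_0|\le c$ satisfies $\mathcal E_{t_0}(t)\le\varepsilon(t)$ for all $t\ge c$ form a closed nowhere dense set.*

*Proof.* Gromov's theorem [12] states that a Euclidean ball of radius $r$ in $\mathbb R^{2N}$ has no symplectic embedding into a cylinder $\{q_i^2+p_i^2<R^2\}$ with $R<r$.

Cover $[-c,c]$ by finitely many short closed subintervals $I$. The states that admit $t_0\in I$ form a closed set, and it suffices to show that it contains no ball.

If $I$ is short enough, then for each $t$ some component of $\dot q_{\rm r}$, say the $i$th, has modulus at least $\beta/2$ on $t-I$. The arc $X_{\rm r}(t-I)$ then projects into a graph $p_i=g(q_i)$, where $g:\mathbb R\to\mathbb R$ is smooth with Lipschitz constant independent of $t$. At time $t$ the image of our set satisfies

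$$|q_i|\le C,\qquad |p_i-g(q_i)|\le C\varepsilon(t).$$

The symplectic map $(q_i,p_i)\mapsto\big(\varepsilon^{1/2}q_i,\ \varepsilon^{-1/2}(p_i-g(q_i))\big)$ puts this image in a cylinder of radius $O(\varepsilon(t)^{1/2})$. Let $t\to\infty$. ∎

## 5 Holding, Reading and Correcting

This section designs an ideal control programme with an external clock. Sections 6 and 7 replace the clock and the logic by a point mass. The programme has long waits, so the first requirement is a spring that preserves a small error for a long time.

Put $d=2n+3$ and $\omega_i=(d+1)^{i-1}$. The *model oscillator*, with state $x=(e,e^*)\in\mathbb R^{2n}$, is

$$\dot e_i=e^*_i,\qquad \dot e^*_i=-\omega_i^2e_i. \tag{2}$$

A *period* is an interval $[2\pi j,2\pi(j+1)]$ with $j\in\mathbb Z$.

**Lemma 5.1.** *For each offset $\theta$ there are coordinates*

$$x=(e,e^*)=A^\theta(t)\big(X-X_{\rm r}(t-\theta)\big),$$

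*with $e$ independent of $p$ and with $A^\theta$ and its inverse bounded, and a potential $\phi^\theta(t,q)$ with the following properties. It is a polynomial of degree at most $d$ in $q-q_{\rm r}(t-\theta)$ with bounded, piecewise smooth coefficients. Under $\tau=-\partial\phi^\theta/\partial q$, the error obeys (2) up to $O(|x|^2)$, and its flow over any period is $x\mapsto x+O(|x|^d)$. All bounds are uniform in $\theta$ and in time.*

*Proof.* Put $q=q_{\rm r}(t-\theta)+Fe$, where $F=M(q_{\rm r}(t-\theta))^{-1/2}Q(t)$ and $Q$ is orthogonal. Up to cubic terms and a quadratic polynomial in $e$, the Lagrangian is

$$\tfrac12\|\dot e\|^2+\dot e^\top(b+Ne),\qquad b=F^\top p_{\rm r}(t-\theta).$$

If $N_0$ is the value of $N$ for $Q=I$, then $N=Q^\top(\dot Q+N_0Q)$. Choose $\dot Q=-\frac12(N_0-N_0^\top)Q$. Then $Q$ stays orthogonal with bounded derivatives, and $N$ is symmetric.

Subtract the total derivative of $b^\top e+\frac12e^\top Ne$. The momentum becomes $e^*=F^\top p-b-Ne$. The Hamiltonian becomes $\frac12\|e^*\|^2$ plus a quadratic polynomial in $e$ plus $O(|x|^3)$. Choose the terms of $\phi^\theta$ of degree at most two to replace that polynomial by $\frac12\sum\omega_i^2e_i^2$. The period map is now $x+O(|x|^2)$.

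Fix a period. Suppose its map is $x+O(|x|^{r-1})$, where $3\le r\le d$. Since the map is symplectic, its term of degree $r-1$ is the Hamiltonian vector field of a homogeneous polynomial $h(x)$ of degree $r$. By variation of constants, adding a potential $w(t,e)$ homogeneous of degree $r$ leaves lower terms unchanged and adds $\int w(t,e^0(t))\,dt$ to $h$. Here

$$e_i^0(t)=a_i\exp(\mathrm i\omega_it)+\bar a_i\exp(-\mathrm i\omega_it)$$

is the solution of (2) starting at $x$. For multi-indices $\mathbf j,\mathbf l$ of total degree $r$, uniqueness of expansions in base $d+1$ gives

$$\int_0^{2\pi}\exp\big(-\mathrm i\,\omega\cdot(\mathbf j-\mathbf l)t\big)\,e^0(t)^{\mathbf j+\mathbf l}\,dt=2\pi\binom{\mathbf j+\mathbf l}{\mathbf j}a^{\mathbf j}\bar a^{\mathbf l}.$$

These monomials span the homogeneous polynomials of degree $r$. Taking real parts gives a $w$ that cancels $h$, with coefficients bounded in terms of those of $h$. Induction on $r$ proves the lemma with uniform bounds. ∎

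A *programme* has stages $[T_k,T_{k+1}]$, $k\ge0$. Stage $k$ has three parts.

- A *holding* potential $\phi_k(t,q)$ acts throughout.
- At two times $t^1_k<t^2_k$ in $(T_{k+1}-4\pi,T_{k+1}-2\pi)$ the position is *read*, giving a message $G=G_k^1(q(t^1_k))+G_k^2(q(t^2_k))$. The functions $G_k^i:\mathbb R^n\to\mathbb Z^m$ are bounded by an integer $L_k\ge1$ and are locally constant off a closed null set.
- A *correcting* potential $\psi_{k,G}(t,q)$ is added during the last period.

The potentials are smooth in $q$ and piecewise smooth in $t$. The resulting plant motions are called *ideal*.

Storing messages will take space, and crossing that space will take time. For given positive integers $K_k$, the schedule is therefore fixed by

$$R_1=1,\qquad R_{k+1}=6K_kL_kR_k,\qquad T_0=0,\qquad T_{k+1}-T_k=2\pi\left\lceil\frac{3R_{k+1}+20}{2\pi}\right\rceil. \tag{3}$$

For $k=0$, the second relation defines $R_0$.

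**Lemma 5.2.** *Let $m\ge1$, let $\Omega_0$ be a compact set of plant states, and suppose $\log K_k=O(k+1)$. There are a programme obeying (3), finite sets $\Theta_k\subset[-1,1]$, and numbers $\varepsilon_k\le1$, $k\ge1$, with*

$$\varepsilon_{k+1}\le\varepsilon_k/2,\qquad \varepsilon_k=T_{k+1}^{-m/(2n-1)+o(1)}, \tag{4}$$

*such that the following hold. For $k\ge1$ let $\Omega_k$ be the union of the balls $|X-X_{\rm r}(T_k-\theta)|\le\varepsilon_k$, $\theta\in\Theta_k$.*

1. *For $k\ge0$, each ideal motion from $\Omega_k$ ends stage $k$ within $\varepsilon_{k+1}/2$ of $X_{\rm r}(T_{k+1}-\theta')$ for some $\theta'\in\Theta_{k+1}$.*
2. *For $k\ge1$, a motion from the ball labelled $\theta$ stays within $C\varepsilon_k$ of $X_{\rm r}(t-\theta)$ during the stage, and $|\theta'-\theta|\le C\varepsilon_k$.*
3. *The potentials and these motions are bounded uniformly in $k$.*

*The same holds with $\Theta_k=\{0\}$ and with $2n$ in place of $2n-1$.*

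*Proof.* **Scales.** Let $a,\Lambda$ be positive integers chosen below. For $k\ge1$ put

$$B_k=\Lambda2^{k^2},\qquad \varepsilon_{k+1}=\varepsilon_kB_k^{-m},\qquad L_k=(D+1)(5DB_k)^{2n-1},$$

where $D$ is a large integer independent of $k$ and $\varepsilon_1$. Then

$$\log(1/\varepsilon_k)\sim \tfrac{m\log2}{3}k^3,\qquad \log T_{k+1}\sim\tfrac{(2n-1)\log2}{3}k^3,$$

which gives (4). Since $2n/m<d-2$, taking $\varepsilon_1$ small ensures that for all $k\ge1$,

$$T_{k+1}\varepsilon_k^{d-2}\le1,\qquad \varepsilon_k^2\le\rho_k:=\varepsilon_{k+1}/a. \tag{5}$$

Below, $C$ and the implied constants are independent of $k,a,\Lambda,\varepsilon_1$.

**Holding.** Fix $k\ge1$ and $\theta$, write $\rho=\rho_k$, and apply $\phi^\theta$. By Lemma 5.1 and (5), the values of $x$ at the ends of periods drift by $O(\varepsilon_k^2)$ in total. Hence $x=O(\varepsilon_k)$ throughout the wait.

**Reading.** Take $t_k^i=T_{k+1}-4\pi+i$. Since $\sin\omega_j\ne0$ for all $j$, there are fixed matrices $Y_1,Y_2$ such that solutions of (2) satisfy $x(0)=Y_1e(1)+Y_2e(2)$. The direction of increasing offset at the end of the stage is

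$$u=-A^\theta(T_{k+1})\dot X_{\rm r}(T_{k+1}-\theta).$$

Its norm is bounded above and away from zero. Complete it, by an orthonormal basis of $u^\perp$, to a matrix $S$ with first column $u$.

Round the entries of $\rho^{-1}S^{-1}Y_ie(t_k^i)$ down to integers, and reduce the first entry modulo $a\Lambda$. Call the result $\nu^i$, and put $\nu=\nu^1+\nu^2$. At the start of the last period,

$$x=\rho S\nu+\Delta u+O(\rho),\qquad \Delta\in\Lambda\varepsilon_{k+1}\mathbb Z. \tag{6}$$

Because $\Lambda\varepsilon_{k+1}\le\varepsilon_k$, both $\rho\nu$ and $\Delta$ are $O(\varepsilon_k)$. The number $\Delta$ is never recorded. This is where the free offset saves a dimension.

Write $B=B_k$. For large $D$ one has $0\le\nu^i_1\le D$ and $|\nu_r^i|\le DB^m$ for $r\ge2$. Expand $\nu_r^i=\sum_{l=1}^mc^i_{rl}B^{l-1}$ by a fixed rule, with integers $|c^i_{rl}|\le DB$. Define

$$(G_k^i)_l=\sum_{r=2}^{2n}c^i_{rl}(5DB)^{r-2}+\nu^i_1(5DB)^{2n-1},\qquad l=1,\dots,m.$$

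Then $|G^i_k|\le L_k$. The sums $c^1_{rl}+c^2_{rl}$ lie in $[-2DB,2DB]$, so they can be recovered successively modulo $5DB$. Thus $G$ determines $\nu$.

**Correcting.** The oscillator (2) is controllable by forces. So there is a force $f_b(t)$, linear in $b$, that changes its state by $b$ over one period. Add the potential $-f_b(t)^\top e$ with $b=-\rho S\nu$. The error remains $O(\varepsilon_k)$ and the nonlinear terms contribute $O(\varepsilon_k^2)$. By (5) and (6),

$$X(T_{k+1})=X_{\rm r}(T_{k+1}-\theta)-\Delta\dot X_{\rm r}(T_{k+1}-\theta)+O(\rho)=X_{\rm r}(T_{k+1}-\theta-\Delta)+O(\rho).$$

Fix $a$ so that the last error is at most $\varepsilon_{k+1}/2$, and put $\theta'=\theta+\Delta$.

**Combining offsets.** Let $\Theta_k$ consist of the multiples of $\Lambda\varepsilon_k$ of modulus at most $C\sum_{1\le j<k}\varepsilon_j$. Then $\theta\in\Theta_k$ implies $\theta'\in\Theta_{k+1}$. For small $\varepsilon_1$, the points $q_{\rm r}(t-\theta)$, $\theta\in\Theta_k$, are at least $\beta\Lambda\varepsilon_k/2$ apart.

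Each motion above stays within $C\varepsilon_k$ of its own point. Fix $\Lambda>12C/\beta$, so that the balls of radius $3C\varepsilon_k$ about these points are disjoint. Cut off the potentials for each $\theta$ between radii $2C\varepsilon_k$ and $3C\varepsilon_k$, and sum over $\theta$. Use the reading formula for $\theta$ in its ball and put $G^i_k=0$ elsewhere. Put $\psi_{k,G}=0$ for messages that do not occur.

**Stage zero.** Take $\phi_0=0$, $t_0^1=T_1-4\pi+1$ and $t_0^2=t_0^1+h$. For free motion, the map $(q,\dot q)\mapsto(q,(q(h)-q)/h)$ tends to the identity in $C^1$ on balls as $h\to0$. For small $h$, the two positions therefore determine the state continuously on the compact set of motions from $\Omega_0$.

Cover the relevant positions by a fine grid of cubes numbered $1,\dots,N$. On cube $i$ put $G^1_0=i\mathbf e_1$ and $G^2_0=Ni\mathbf e_1$, where $\mathbf e_1$ is the first unit vector, and put both to zero elsewhere. The message identifies both cubes. The sets of states at $T_1-2\pi$ that share a message thus have diameter tending to zero with the mesh.

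For each message choose one such state and steer it to $X_{\rm r}(T_1)$ along a cubic polynomial path. The required force $f_G(t)$ is bounded independently of the mesh. Let $\psi_{0,G}=-f_G(t)^\top q$, cut off outside a large ball. A fine mesh gives claim 1 with $\theta'=0$. The resulting $L_0$ affects only $R_0$ in (3).

For the last assertion, take $\theta=0$ and $S=I$, omit the reduction modulo $a\Lambda$, and expand all $2n$ entries in digits. Then $\Delta=0$, and $L_k$ is a constant multiple of $B_k^{2n}$. ∎

## 6 Escapement and Lenses

This section builds the parts of the mechanism. The controller is a point mass $\mu$ at $\zeta=(s,z)$. Call $z_1$ its *height* and $y=(s,z_2,\dots,z_m)\in\mathbb R^m$ its *horizontal* position. Put $\bar z=z-s\mathbf e_1$. Fix a small $\kappa>0$, depending only on $m$.

The potential is assembled from *pieces*

$$V=\mu W(\zeta)+\Phi(q),$$

where $\Phi$ is a programme potential frozen at some time. Within a piece, the plant and the mass move independently. Consecutive pieces meet at a *gate*, a small part of a horizontal hyperplane. At a gate, $\dot z_1$ keeps its sign and changes so as to conserve energy. All other coordinates and momenta are continuous.

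This rule is a limit of smooth dynamics. Interpolate between the two pieces, using a function of $z_1$, in a thin layer just beyond the gate. If $|\dot z_1|\ge1/2$ there, the crossing time tends to zero with the thickness, while all forces except that on $z_1$ stay bounded. For finitely many gates, the smoothing errors are therefore arbitrarily small, uniformly on compact families of solutions.

The mass will start with $V=0$, $|\dot z_1-1|\le\kappa^2$ and $|\dot y|\le\kappa$. Choose $\mu$ so that $|H|+|\Phi|\le\mu\kappa^2$ within distance one of the ideal motions of Lemma 5.2. While the plant remains there, conservation of energy gives

$$\dot z_1^2=1-2W+O(\kappa^2)\qquad\text{whenever }|\dot y|\le2\kappa. \tag{7}$$

At all gates below, $W=O(\kappa)$ on both sides, so $|\dot z_1|\ge1/2$ as required.

A *track* of pitch $\eta$ is a finite sequence of nodes $\zeta_j$, with $s$-coordinate $j\eta$ and with $|\bar z_{j+1}-\bar z_j|\le\eta/2$. Its first and last indices are even. Its *polygon* is the piecewise linear function $\bar z(s)$ through the nodes, continued by constants. Each node has a gate. The piece between $\zeta_j$ and $\zeta_{j+1}$, called a *hop*, has

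$$W=\frac{\pi^2}{2\eta^2}\big(\|\zeta-c_j\|^2-\|\zeta_j-c_j\|^2\big),\qquad c_j=\tfrac12(\zeta_j+\zeta_{j+1}).$$

**Lemma 6.1.** *Suppose the mass leaves the first gate upwards, within $\kappa\eta$ of the node, with $|\dot y|\le\kappa$.*

1. *It passes the gates at intervals of exactly $\eta$, always with the same distance from the node and the same $|\dot y|$. It stays between the heights of the end nodes and passes the last gate upwards.*
2. *If the polygons of several tracks are at least $\eta$ apart at every $s$, the regions swept by different hops are disjoint. The only exception is that consecutive hops meet at their common gate, near which they lie on opposite sides.*

*Proof.* In time $\eta$ the well sends $(\zeta-c_j,\dot\zeta)$ to its negative, whatever the velocity. A horizontal displacement from $\zeta_j$ becomes the opposite displacement from $\zeta_{j+1}$, and the gate changes only $\dot z_1$.

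Rescale space and time so that $\eta=1$. By (7), hop $j$ starts with $\dot z_1=(-1)^j+O(\kappa)$. It is therefore within $O(\kappa)$, in $C^1$, of the arc

$$c_j+(\zeta_j-c_j)\cos\pi t+(-1)^j\pi^{-1}(0,\mathbf e_1)\sin\pi t,\qquad 0\le t\le1.$$

Up to translation these arcs form a compact family, and along each one $s$ increases strictly from $j$ to $j+1$. The arcs of a track thus form a graph over $s$ with a uniform modulus of continuity. Two such graphs differ by the difference of their polygons, so they are uniformly separated. Non-consecutive arcs of one track are also uniformly separated.

Consecutive arcs are uniformly separated outside a small fixed ball about their common node. Inside it, their vertical velocities have the same sign and are bounded away from zero. These properties persist for small $\kappa$. This proves claim 2 and shows that no gate is met early.

Finally, each node is at least $1/2$ higher than the preceding one, and the sine term is at most $1/\pi$. That term points upwards on the first hop and downwards on the last. This gives the bound on the height. ∎

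The track is the escapement. It exchanges energy with the plant through $\dot z_1$, and its timing is unaffected.

As the accuracy improves, the mass must be transferred to tracks of finer pitch. A *lens* of length $h$ is a piece of depth $\pi h/2$ with $W=\|y\|^2/(2h^2)$, where $y$ is measured from a vertical axis.

**Lemma 6.2.** *Let $J$ be an integer with $\gamma:=2^{2-J}\le\kappa/4$, and let the mass enter upwards.*

1. *A stack of $J$ lenses, of depth $O(10^J\eta)$, takes $|y|\le\kappa\eta$, $|\dot y|\le\kappa$ to $|\dot y|<2^{-J}\kappa$. Throughout, $|y|\le5^J\kappa\eta$.*
2. *One lens of length $4\eta/\kappa$ takes $|y|\le(1-2\gamma)\eta$, $|\dot y|\le2^{-J}\kappa$ to $|y|<\kappa\eta/2$, $|\dot y|<\kappa/2$. Throughout, $|y|\le(1-\gamma)\eta$.*

*Proof.* Suppose $|y|\le\kappa h$ and $|\dot y|\le\kappa$ on entry. By (7), $\dot z_1=1+O(\kappa^2)$, so $y$ oscillates through a phase $\pi/2+O(\kappa^2)$. It stays within $|y|+h|\dot y|$ of the axis, and for small $\kappa$ its exit values obey

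$$|y^+|\le h|\dot y|+\tfrac{\kappa}{16}|y|,\qquad |\dot y^+|\le|y|/h+\tfrac{\kappa}{16}|\dot y|.$$

Claim 2 follows by substitution. If $|y|\le r$ and $|\dot y|\le v\le\kappa$, the choice $h=4r/v$ gives $|y^+|<5r$ and $|\dot y^+|<v/2$. Repeating this $J$ times proves claim 1. ∎

## 7 Interconnection

The parts are now arranged in horizontal slabs, one for each stage. In each slab the tracks spread apart, and the message is stored by moving the mass onto one of the empty tracks in between.

**Theorem 7.1.** *Under the assumptions of §3, let $m\ge1$, let $\mathcal B$ be a closed ball of plant states, and let $0<\delta<1$. There are a mass $\mu$, a bounded smooth potential $V(q,\zeta)$, a closed ball $\mathcal B_{\rm c}$ of controller states, and a compact set $\mathcal S\subset\mathcal B\times\mathcal B_{\rm c}$ of relative measure at least $1-\delta$ with the following property. Under the control*

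$$\tau=-\frac{\partial V}{\partial q},\qquad \mu\ddot\zeta=-\frac{\partial V}{\partial\zeta},$$

*every solution starting in $\mathcal S$ has $s(t)-t$ convergent and has an offset $t_0$ such that*

$$\mathcal E_{t_0}(t)\le C_\alpha t^{-\alpha}\qquad\text{for all }t\ge1\text{ and }0<\alpha<\frac m{2n-1}.$$

*The offsets are bounded and $C_\alpha$ is uniform on $\mathcal S$. Another choice of these data gives $s(t)-t$ convergent and $\mathcal E_{\rm syn}(t)\le C_\alpha t^{-\alpha}$ for all $0<\alpha<m/(2n)$.*

**Remark 7.2.** This controller is conservative. By Theorem 4.1 both exponents are optimal among solutions that keep time, and the first is optimal without that condition for periodic references. By Theorem 4.2 the estimate for $\mathcal E_{t_0}$ cannot hold with $\delta=0$.

*Proof.* Put $J_k=J_0+k$, $\gamma_k=2^{2-J_k}$ and $K_k=5^{J_{k+1}}$. Choose $J_0$ so that $\gamma_0\le\kappa/4$ and $\sum_k(3m+1)\gamma_k\le\delta$. Let $\Omega_0$ be the set swept by $\mathcal B$ under free motion for times in $[-1,1]$. Take the programme of Lemma 5.2 and the mass $\mu$ of §6.

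We construct heights $Z_k$ and decreasing compact sets $\mathcal S_k$ of initial states. Each solution from $\mathcal S_k$ will reach height $Z_k$, moving upwards, with

$$|\bar z|\le R_k,\qquad T_k<s<T_k+2R_k+2,\qquad |\dot y|\le2^{-J_k}\kappa,\qquad X=X_k(s). \tag{8}$$

Here $X_k$ is an ideal motion, depending on the solution, with $X_k(T_k)\in\Omega_k$.

Take $Z_0=1$, with $V=0$ below it. Let $\mathcal B_{\rm c}$ be a small ball about $\zeta=(1,0)$, $\dot\zeta=(0,\mathbf e_1)$. Then (8) holds on $\mathcal S_0=\mathcal B\times\mathcal B_{\rm c}$. Normalise the measure of this set to one.

Assume (8) and write $K=K_k$, $L=L_k$. The next slab has a pitch $\eta$ that is chosen last. Terms $O(\eta)$ may depend on $k$, and prescribed values of $s$ are rounded up to nodes. Each hop carries the programme potential frozen at the $s$-coordinate of its first node. Each lens carries the one frozen at the $s$-coordinate of its axis.

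**Discarding states.** The arrival map to the section $z_1=Z_k$ is a submersion, since it is a smooth flow stopped transversally. The distribution of arrival states is therefore absolutely continuous. It does not depend on $\eta$.

For fixed $s$, the ideal state at either reading time depends diffeomorphically on $X_k(s)$. Hence there is $r_k>0$ such that, after discarding measure at most $\gamma_k$, both ideal reading positions are at least $r_k$ from the exceptional sets of the $G_k^i$.

Tile the plane $z_1=Z_k$ by cubes centred on $y\in2\eta\mathbb Z^m$. Discard arrivals more than $(1-2\gamma_k)\eta$ from the nearest centre. Since $y$ has an integrable density, the measure discarded has upper limit at most $2m\gamma_k$ as $\eta\to0$. For small $\eta$, the remaining compact set $\mathcal S_{k+1}$ has lost at most $(3m+1)\gamma_k$ in all.

**Entering the tracks.** Put the lens of Lemma 6.2(2) on each occupied cube. Start a track where its axis leaves the lens. The starting indices are even, and the starting values of $\bar z$ are

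$$2\eta i+b,\qquad i\in\mathbb Z^m,\qquad 2\eta|i|\le R_k+O(\eta),$$

with a common $b$ satisfying $|b|\le2\eta$.

**Spreading.** Keep $\bar z$ constant until $s=T_k+2R_k+3$, when all tracks have started. Then move track $i$ linearly to $\bar z=2\eta K\cdot5Li$ over an $s$-interval of length $2R_{k+1}$. By (3), the slope is below $1/2$ for small $\eta$, and the move ends before $T_{k+1}-4\pi$. Distances between polygons only increase.

**Storing the message.** From now on the tracks lie on the lattice $\bar z\in2\eta K\mathbb Z^m$, except during the readings. Starting at $s=t_k^l$, for $l=1,2$, translate all tracks by $2\eta K\,G_k^l(q)$ over $4KL$ hops. The slope is at most $1/2$.

These hops depend on the current $q$. They are used only where $G^l_k$ is locally constant, so this dependence exerts no force on the plant. For each fixed $q$ they are parallel and join lattice tracks to lattice tracks, so Lemma 6.1 applies. After both readings the mass is on the track

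$$\bar z=2\eta K(5Li+G),\qquad |G|\le2L.$$

The lattice index modulo $5L$ determines $G$. The hops of this track can therefore carry $\phi_k+\psi_{k,G}$ during the last period, and $\phi_{k+1}$ afterwards.

**Leaving the tracks.** End all tracks at a height $Z\in2\eta\mathbb Z$ within $2\eta$ of $T_{k+1}+R_{k+1}+1$. The end nodes have $s=Z-\bar z_1$, so their indices are even. They are at least $2K\eta$ apart. Above each, place the stack of Lemma 6.2(1) with $J=J_{k+1}$. The stacks are disjoint because $K=5^{J_{k+1}}$.

Let $Z_{k+1}$ be the height of their tops. There $|\bar z|\le5KLR_k+O(\eta)<R_{k+1}$, and the first three conditions of (8) hold for $k+1$.

**Motion of the plant.** Each hop takes exactly time $\eta$, and the lenses take total time $O(\eta)$. So $s(t)-t$ varies by $O(\eta)$ across the slab, and the frozen time differs from $s(t)$ by $O(\eta)$. The programme has finitely many jumps in this time range. Gronwall's inequality gives

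$$X(t)=X_k(s(t))+O(\eta) \tag{9}$$

uniformly on $\mathcal S_{k+1}$, with $X_k$ continued by $\phi_{k+1}$ after $T_{k+1}$.

This estimate is valid as long as (7) holds and the ideal message is stored. For small $\eta$ it ensures both. It keeps the plant within distance one of the ideal motion, and it keeps $q$ within $r_k/2$ of the ideal reading position during each reading. Induction over the pieces gives (9) across the whole slab.

At height $Z_{k+1}$, flow $X$ back under $\phi_{k+1}$ from time $s$ to $T_{k+1}$. This defines $X_{k+1}$, with $X_{k+1}(T_{k+1})=X_k(T_{k+1})+O(\eta)$. Choose $\eta$ so that this error, the error in (9), and the variation of $s-t$ are below $\varepsilon_{k+1}/4$.

Then smooth the finitely many gates so that these three quantities stay below $\varepsilon_{k+1}/2$, and so that the margins in the lens and track estimates are preserved. By Lemma 5.2(1), $X_{k+1}(T_{k+1})$ lies in the ball of $\Omega_{k+1}$ labelled $\theta'$. This completes the induction.

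**The global potential.** Put $\mathcal S=\bigcap_k\mathcal S_k$. It is compact and has measure at least $1-\delta$. Since $Z_k\to\infty$, the configurations swept by its solutions form a closed set, and the pieces are locally finite.

Different slabs have disjoint interiors. Within a slab, Lemmas 6.1 and 6.2 separate different pieces at each fixed $q$, except at their smoothed gates. The prescriptions therefore define one smooth function on a neighbourhood of the swept set. It is bounded, since $W=O(1)$ there and the programme potentials are uniformly bounded. Multiplying by a smooth cutoff equal to one near the swept set gives $V$, and leaves the solutions from $\mathcal S$ unchanged.

**The rate.** A solution from $\mathcal S$ has labels $\theta_k$ with $|\theta_{k+1}-\theta_k|\le C\varepsilon_k$. By (4) they converge to some $\theta_\infty$, with error $O(\varepsilon_k)$. Likewise $s(t)-t$ converges to a uniformly bounded limit $c$.

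When $T_k\le s(t)\le T_{k+1}$ and $k\ge1$, the mass is in slab $k-1$ or slab $k$. In either case, Lemma 5.2(2) and the choices above give

$$|X(t)-X_{\rm r}(s(t)-\theta_k)|\le C\varepsilon_k,\qquad |s(t)-t-c|\le C\varepsilon_k.$$

With $t_0=\theta_\infty-c$ this yields $\mathcal E_{t_0}(t)\le C\varepsilon_k$. Since $t\le T_{k+1}+C$, the stated rate follows from (4). The second programme of Lemma 5.2 has $\theta_k=0$ and gives the estimate for $\mathcal E_{\rm syn}$. ∎

## 8 Conclusion

For most initial states in the sense of Theorem 7.1, tracking up to a time offset needs neither a damper nor an energy pump. One degree of freedom beyond the path parameter suffices. For periodic references, or for controllers that keep time, it is also necessary, and each such degree of freedom adds exactly $1/(2n-1)$ to the optimal exponent.

Two questions remain open. The first is whether the endpoint rate $O(t^{-m/(2n-1)})$ is attained. The second concerns aperiodic references and controllers that do not keep time, where the results place the optimal exponent between $m/(2n-1)$ and $(m+1)/(2n-1)$.
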